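# When Is the Dynamical System of the Population Based Incremental Learning Algorithm Invertible?

Claude

*Autonomous unpublished manuscript*

The population based incremental learning algorithm (PBIL) moves a probability vector toward the $\mu$ best of $\lambda$ samples with learning rate $\alpha$. Its expected step is a polynomial map of the unit cube, and we ask when this map is invertible. For $1\le\mu\le\lambda/2$ we determine, up to absolute constants, the critical rate below which it is a homeomorphism for every injective function in every dimension. The critical rate has order $\lambda^{-2/3}$ for $\mu=1$ and order $\ln\ln\lambda/\ln\lambda$ for $\mu=\lambda/2$. When $\mu\to\infty$ and $\mu=o(\lambda^{2/3})$, it is asymptotic to $(2\sqrt{2\pi}\,\varphi^5)^{1/3}\mu^{1/2}\lambda^{-2/3}$, where $\varphi$ is the golden ratio. For $\mu=\lambda-1$ the map is invertible at every rate. Whenever it is invertible, the interior vectors attracted to a given local optimum form a single open cell.

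## 1. Introduction

Estimation of distribution algorithms replace the population of a genetic algorithm with a probabilistic model. In PBIL [1] the model is a vector of independent bit probabilities. González, Lozano, and Larrañaga [2] proposed studying PBIL through its expected step

$$\mathcal G(\mathbf p)=(1-\alpha)\mathbf p+\alpha\overline{\mathcal G}(\mathbf p),$$

where $\overline{\mathcal G}(\mathbf p)$ is the expected average of the selected individuals. They analyzed the vertices of the cube, where $\mathcal G$ can be replaced by $\overline{\mathcal G}$, and left the basins of attraction for future study.

Away from the vertices the two maps can differ in a basic way. The map $\overline{\mathcal G}$ may fold the cube, so that different probability vectors have the same future, while $\mathcal G$ does not fold it if $\alpha$ is small. How small must $\alpha$ be to exclude folds, whatever the function and the number of bits?

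We call this threshold $\alpha^*(\mu,\lambda)$. For $1\le\mu\le\lambda/2$ we show that, up to absolute constant factors,

$$\frac1{\alpha^*(\mu,\lambda)}\asymp\min\left\{\frac{\lambda^{2/3}}{\sqrt\mu},\ \frac{(\lambda/\mu)\ln\lambda}{\ln\big((\lambda/\mu)\ln\lambda\big)}\right\}.$$

When $\mu\to\infty$ and $\mu=o(\lambda^{2/3})$ we also find the leading constant. In the case $\mu=1$ of [2], the Jacobian of $\overline{\mathcal G}$ has eigenvalue $\lambda$ at every vertex that is not a local optimum. Bounding the norm of the Jacobian therefore cannot certify rates beyond order $1/\lambda$, whereas the true threshold has order $\lambda^{-2/3}$. Below the threshold, the interior basin of each local optimum is homeomorphic to a Euclidean space.

Section 2 defines the system and section 3 discusses earlier work. Section 4 reduces the question to the Jacobian. Section 5 bounds its negative eigenvalues, and section 6 constructs functions that attain the bounds. Section 7 combines these results, and section 8 concludes.

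## 2. The algorithm and its dynamical system

We minimize an injective function $f$ on $\Omega=\{0,1\}^l$. Fix integers $1\le\mu<\lambda$ and a rate $\alpha\in(0,1]$. Given $\mathbf p\in[0,1]^l$, PBIL draws $\lambda$ independent individuals whose bits are independent, bit $r$ being 1 with probability $p_r$. If $\mathbf Y_{1:\lambda},\dots,\mathbf Y_{\mu:\lambda}$ are the $\mu$ best, the new vector is $(1-\alpha)\mathbf p+(\alpha/\mu)\sum_i\mathbf Y_{i:\lambda}$. Its expectation is $\mathcal G(\mathbf p)$, with

$$\overline{\mathcal G}(\mathbf p)=\frac1\mu\sum_{i=1}^\mu\mathsf E[\mathbf Y_{i:\lambda}].$$

A *local optimum* is a point of $\Omega$ that is better than all its Hamming neighbors. A function is *unimodal* if it has only one local optimum.

**Definition 1.** The *critical rate* $\alpha^*(\mu,\lambda)$ is the infimum of the $\alpha\in(0,1]$ for which $\mathcal G$ is noninjective for some $l$ and some injective $f$. It is 1 if there is no such $\alpha$.

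We write $\mathbf J=D\overline{\mathcal G}(\mathbf p)$, so that $D\mathcal G=\alpha(\kappa\mathbf I+\mathbf J)$ with $\kappa=(1-\alpha)/\alpha$. We also put $v_r=p_r(1-p_r)$, $\varphi=(1+\sqrt5)/2$, and

$$R=\frac\lambda\mu,\quad k=\frac{\ln\lambda}{\ln(R\ln\lambda)},\quad K_1=\frac{\lambda^{2/3}}{\sqrt\mu},\quad K_2=Rk,\quad C_0=(2\sqrt{2\pi}\,\varphi^5)^{1/3}\approx3.82.$$

For $\mu\le\lambda/2$ we have $k\ge1/2$, $K_2\ge1$, and $K_1\ge\lambda^{1/6}$. Note also that $R/K_1^2=\lambda^{-1/3}$ and $K_1^3=R^2\sqrt\mu$.

It is convenient to allow random rankings. A *randomized function* assigns an atomless law $\nu_{\mathbf x}$ on $\mathbb R$ to each $\mathbf x\in\Omega$. Every sampled copy of $\mathbf x$ receives an independent score with this law, and the $\mu$ smallest scores are selected. An injective function corresponds to laws supported on disjoint intervals. Lemma 3 will remove the randomization from our examples.

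## 3. Previous approaches to the dynamics of selection maps

Höhfeld and Rudolph [3] studied the convergence of PBIL on linear functions. For $\mu=1$, it is shown in [2] that the local optima are the stable vertices of $\mathcal G$. Later work treats small learning rates through differential equations [4], convergence probabilities [5], and running times; see the survey [6]. Akimoto and Ollivier [7] obtained a guarantee that is uniform in $f$: with an infinite population and truncation selection, no rate $\alpha\le1$ worsens the selection quantile. These results do not address injectivity.

Invertibility has been studied for other selection maps. Losert and Akin [8] proved that the discrete replicator map is a diffeomorphism under positivity assumptions. Vose and Wright [9] studied the inverse of the expected step of the simple genetic algorithm. Both maps act on a whole simplex of types.

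For product distributions, the closest result we know is that of Panageas, Piliouras, and Wang [10]. They show that the Baum–Eagon map need not be injective, and that multiplicative weights gives a diffeomorphism for sufficiently small steps. Their step size comes from compactness and depends on the objective. We know of no earlier determination of an invertibility threshold for PBIL.

We pass from local to global invertibility by the same classical argument as [10]. We describe rank selection by quantiles as in [7, 11], and Lemma 4 uses Bennett's exponential estimate [12].

## 4. Reducing invertibility to the Jacobian

**Lemma 1.** Let $f$ be injective.

(a) If $\det D\mathcal G\ne0$ throughout the open cube, for $f$ and for each restriction of $f$ to a subcube, then $\mathcal G$ is a homeomorphism of $[0,1]^l$.

(b) If $\det D\mathcal G<0$ at an interior point, then all the vectors in some open set have at least three preimages.

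*Proof.* If $p_r\in\{0,1\}$ then $\overline{\mathcal G}_r(\mathbf p)=p_r$, and otherwise $0<\overline{\mathcal G}_r(\mathbf p)<1$. Thus $\mathcal G$ maps each open face into itself. It does so properly, because it also preserves the boundary of the face. On each face it is the system of the restricted function.

In case (a), the map on each open face is a proper local diffeomorphism of a convex set. It is therefore a covering, and hence a bijection. Compactness of the cube gives (a).

Letting $\alpha$ decrease to 0 gives a homotopy to the identity that preserves the boundary, so $\mathcal G$ has degree 1. In case (b), Sard's theorem gives a regular value with a preimage of negative sign. This value has at least two more preimages of positive sign, and all three persist nearby. ■

**Example 1.** Let $\mu=1$ and $f(11)<f(00)<f(10)<f(01)$. Put $a_1=1-p_1p_2$, $a_2=p_1+p_2-2p_1p_2$, and $a_3=(1-p_1)p_2$. Then $\overline{\mathcal G}=(1-a_1^\lambda+a_2^\lambda-a_3^\lambda,\ 1-a_1^\lambda+a_3^\lambda)$, and

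$$\det\mathbf J=\lambda^2(a_1a_2a_3)^{\lambda-1}\left(\frac{1-p_1-p_2}{a_1^{\lambda-1}}+\frac{2p_2}{a_2^{\lambda-1}}+\frac{p_1-p_2}{a_3^{\lambda-1}}\right).$$

At $\mathbf p=(\varepsilon,2\varepsilon)$ with $\varepsilon$ small, this is negative if $(3/2)^{\lambda-1}>4$. So $\overline{\mathcal G}$ folds already on two bits when $\lambda\ge5$.

Now fix a randomized function and an interior $\mathbf p$. By applying their common distribution function, we may take the scores to be uniform on $[0,1]$. Let $(\mathbf X,U)$ be the first sampled individual and its score. Let $(\mathbf Y,B)$ be the $\mu$th best of the other $\lambda-1$ individuals and its score.

These two pairs are independent, and $\mathbf X$ is selected exactly when $U<B$. Given $B=u$, the law of $\mathbf Y$ is that of $\mathbf X$ given $U=u$. The variable $B$ has the $\mathrm{Beta}(\mu,\lambda-\mu)$ density, which we call $\beta$.

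**Lemma 2.** Let $g(\mathbf x)=\sum_rc_r(x_r-p_r)$ and $\psi(\mathbf x)=\sum_rd_r(x_r-p_r)$. Then

$$\sum_{m,r}c_mJ_{mr}v_rd_r=R\,\mathsf E\big[(g(\mathbf X)-g(\mathbf Y))\,\psi(\mathbf X)\,1_{U<B}\big].\tag{1}$$

In particular, with $h(u)=\mathsf E[g(\mathbf X)1_{U<u}]$,

$$\sum_{m,r}c_mJ_{mr}v_rc_r=R\,\mathsf E[g(\mathbf X)^21_{U<B}]+\frac R2\int_0^1\beta'(u)h(u)^2\,du.\tag{2}$$

*Proof.* Hold $g$ fixed and let $F$ be its average over the selected individuals. Differentiating the product law and using symmetry gives $v_r\,\partial_r\mathsf EF=\lambda\mathsf E[F\cdot(X_r-p_r)]$. Now $\mu F$ is the sum of $g$ over the $\mu$ best of the other individuals, plus $(g(\mathbf X)-g(\mathbf Y))1_{U<B}$. The first part is independent of $\mathbf X$, which proves (1).

For (2), note that $\mathsf E[g(\mathbf Y)g(\mathbf X)1_{U<B}]=\int\beta h'h$, and integrate by parts using $h(0)=h(1)=0$. ■

**Theorem 1.** If $\mu=\lambda-1$, then $\mathcal G$ is a homeomorphism for every injective $f$ and every $\alpha\in(0,1]$.

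*Proof.* Here $\beta(u)=(\lambda-1)u^{\lambda-2}$ is nondecreasing, so (2) is positive for $\mathbf c\ne\mathbf0$. Hence $\mathbf J$ has no real eigenvalue $\le0$, and Lemma 1(a) applies. ■

**Lemma 3.** Suppose that a randomized function and an interior $\mathbf p$ satisfy

$$\det(\kappa\mathbf I+\mathbf J)<0\quad\text{for all }\kappa\in[0,\kappa_0].\tag{3}$$

Then there is an injective unimodal function for which $\mathcal G$ is noninjective at every $\alpha\in[1/(1+\kappa_0),1]$.

*Proof.* Choose distinct numbers $s(\mathbf x,\mathbf z)$, for $\mathbf x\in\Omega$ and $\mathbf z\in\{0,1\}^N$, such that for uniform $\mathbf z$ the law of $s(\mathbf x,\mathbf z)$ tends weakly to $\nu_{\mathbf x}$ as $N\to\infty$. Add $2N$ bits and rank $(\mathbf x,\mathbf y,\mathbf y')$ by $s(\mathbf x,\mathbf y\oplus\mathbf y')$, breaking ties in any fixed way. We evaluate the Jacobian of this injective ranking at $(\mathbf p,\frac12,\dots,\frac12)$.

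The first $l$ components of the map depend on the new coordinates only through the law of $\mathbf y\oplus\mathbf y'$, whose derivative vanishes at this point. The Jacobian is therefore block triangular. Its first diagonal block tends to $\mathbf J$, because the probabilities of all orderings of the scores converge.

For the second block, apply (2) to a function $g$ of the new bits with variance $\sigma^2>0$. On each class with fixed $(\mathbf x,\mathbf y\oplus\mathbf y')$, the mean of $g$ is zero. Each class is an interval of the ranking and has probability at most $2^{-N}$. By Cauchy–Schwarz, $h^2\le2^{-N}\sigma^2$. Also $\mathsf Eg^4\le3\sigma^4$, which gives $\mathsf E[g^21_{U>11/12}]\le\sigma^2/2$. Thus (2) is at least

$$\frac{R\sigma^2}2\Big(P(B>11/12)-2^{-N}\int|\beta'|\Big),$$

which is positive for large $N$. The second block then has no real eigenvalue $\le0$, so it contributes a positive factor to the determinant. Hence (3) holds for the injective ranking when $N$ is large, and Lemma 1(b) applies.

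Finally, add one more bit. Where it is 0, keep the function. Where it is 1, use an injective affine function with values below all the previous ones. The result is unimodal and contains the noninjective system as a face. ■

Over all dimensions, randomized functions, and interior points, let $\kappa_+$ be the supremum of the $\kappa\ge0$ such that $-\kappa$ is an eigenvalue of $\mathbf J$. Let $\kappa_-$ be the supremum of the $\kappa_0$ for which (3) occurs. Empty suprema are 0. Lemmas 1 and 3 give

$$1+\kappa_-\le1/\alpha^*\le1+\kappa_+.\tag{4}$$

To estimate these numbers we need some facts about $T=RB$ and $D=\max\beta$. **In sections 5 and 6 we assume $\mu\le\lambda/2$.**

- We have $\mathsf ET=1$ and $\operatorname{Var}T\le1/\mu$.
- By Stirling's formula, $D$ and $\max_uRu\beta(u)$ are $O(\lambda/\sqrt\mu)$. The second function is the $\mathrm{Beta}(\mu+1,\lambda-\mu)$ density.
- Suppose $R\to\infty$, with $\mu$ fixed or $\mu\to\infty$. Within $o(\mu^{-1/2})$ of 1, the density of $T$ is $(\xi+o(1))\sqrt\mu$ for a constant $\xi>0$. If $\mu\to\infty$, then $\xi=1/\sqrt{2\pi}$ and $D\sim\lambda/\sqrt{2\pi\mu}$.
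- For $\lambda\ge5$ and $t\ge2$, the exponential Markov inequality for a binomial variable gives

$$P(T>t)\le\exp\big(\mu-(1-e^{-1})(\lambda-1)t/R\big)\le e^{1-t/2}.\tag{5}$$

## 5. Learning rates for which $\mathcal G$ is invertible

Write $\|g\|_\lambda=(\mathsf E\max_{i\le\lambda}g(\mathbf X_i)^2)^{1/2}$, where the maximum is over the whole sample.

**Lemma 4.** Let $g=\sum_rc_r(x_r-p_r)$ have variance $\sigma^2$, with all $|c_r|\le1$.

(a) We have $\|g\|_\lambda\le\max(1,\sigma)(\ln2\lambda+5)$. For large $\lambda$, also $\|g\|_\lambda\le3\max(1,\sigma)\ln\lambda/\ln\ln\lambda$.

(b) If $\sigma^2\le1/z$ with $z>1$, then $\|g\|_\lambda\le(\ln2\lambda+3)/\ln z$.

*Proof.* For $\theta>0$ and $|y|\le1$ we have $e^{\theta y}\le1+\theta y+y^2e^\theta$. Hence $\mathsf Ee^{\pm\theta g}\le\exp(\sigma^2e^\theta)$. By a union bound, $\theta\max_i|g(\mathbf X_i)|$ exceeds $\ln2\lambda+\sigma^2e^\theta+t$ with probability at most $e^{-t}$. Therefore

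$$\|g\|_\lambda\le(\ln2\lambda+\sigma^2e^\theta+2)/\theta.$$

For (a), apply this to $g/\max(1,\sigma)$ with $\theta=1$ or $\theta=\ln\ln\lambda$. For (b), take $\theta=\ln z$. ■

For the rest of this section suppose that $\mathbf c^{\mathsf T}\mathbf J=-\kappa\mathbf c^{\mathsf T}$ with $\kappa>0$ and $\mathbf c\ne\mathbf0$. After exchanging bit values, renumbering, and scaling, we may assume that all $p_r\le1/2$ and that $c_1=1=\max_r|c_r|$. Let $g$ be the corresponding centered function and $\sigma^2$ its variance.

Every symmetric function $F$ of the sample satisfies $R\,\mathsf E[F1_{U<B}]=\mathsf EF$. Equation (1) therefore gives

$$\kappa\sum_rc_rd_rv_r\le2\|g\|_\lambda\|\psi\|_\lambda.\tag{6}$$

Taking $\psi=x_r-p_r$ in (1) gives, in the same way,

$$\kappa c_rv_r\le R\,\mathsf E[(g(\mathbf Y)-g(\mathbf X))X_r1_{U<B}]+2p_r\|g\|_\lambda.\tag{7}$$

For large $\lambda$, (6) with $\psi=g$ and Lemma 4(a) imply

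$$\kappa\sigma^2\le\max(1,\sigma^2)\ln^2\lambda.\tag{8}$$

**Theorem 2.** The number $\kappa_+$ is finite, and $\kappa_+=O(K_2)$.

*Proof.* We use the independence of $\mathbf X$ and $\mathbf Y$. Equation (7) with $r=1$ gives $\kappa/2\le R(\|g\|_\lambda+1+\sigma)+2\|g\|_\lambda$. Equation (1) with $\psi=g$ gives $\kappa\sigma^2\le R(\sigma\|g\|_\lambda+\sigma^2)$. Using the first bound when $\sigma\le1$ and the second otherwise,

$$\kappa\le6R\big(1+\|g\|_\lambda/\max(1,\sigma)\big).$$

Lemma 4(a) now proves finiteness. It also proves the claimed order when $R\le\ln^4\lambda$.

If $R>\ln^4\lambda$, we may assume $\kappa\ge R$. Then (8) forces $\sigma^2\le R^{-1/2}$, and Lemma 4(b) gives $\|g\|_\lambda=O(\ln\lambda/\ln R)=O(k)$. ■

The next bound is a maximum principle. Since $c_1$ is the largest coefficient, a displaced individual can substantially outweigh bit 1 only by carrying at least two bits with significant coefficients. We show that such bits are rare.

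**Theorem 3.** We have $\kappa_+=O(K_1)$. If $\mu\to\infty$ and $\mu=o(\lambda^{2/3})$, then $\kappa_+\le(1+o(1))K_1/C_0$.

*Proof.* We may assume $\lambda\to\infty$ and $\kappa\ge K_1/10\ge\lambda^{1/6}/10$. All the estimates below are uniform in $l$, $\mathbf p$, and the randomized function.

*Step 1: large coefficients belong to rare bits.* By (8), eventually $\sigma^2\le\lambda^{-1/7}$, so $\|g\|_\lambda=O(1)$ by Lemma 4(b). Put

$$\varepsilon=\lambda^{1/12}/\kappa=o(1),\qquad A=\{r:|c_r|>\varepsilon\},\qquad d_r=c_r/\max(|c_r|,\varepsilon).$$

Since $c_rd_r\ge\varepsilon d_r^2$, equation (6) and Lemma 4(a) give

$$\lambda^{1/12}\operatorname{Var}\psi=O(\ln\lambda)\max(1,\operatorname{Var}\psi).$$

Thus eventually $\operatorname{Var}\psi\le\lambda^{-1/13}$, and $\|\psi\|_\lambda=O(1)$. Using (6) again for the second estimate, we obtain

$$\sum_{r\in A}p_r\le2\operatorname{Var}\psi=o(1),\qquad s:=\sum_{r\in A}|c_r|p_r=O(1/\kappa).\tag{9}$$

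Let $g_0=\sum_{r\notin A}c_r(x_r-p_r)$. The function $g_0/\varepsilon$ has coefficients bounded by 1 and variance at most $\operatorname{Var}\psi$. Hence $\|g_0\|_\lambda=O(\varepsilon)$.

*Step 2: the maximum principle.* Write $y_+=\max(y,0)$ and define

$$\Phi(\mathbf x)=\Big(\sum_{m\in A}(c_m)_+x_m-1\Big)_+.$$

If $r\in A$ and $X_r=1$, then

$$g(\mathbf Y)-g(\mathbf X)\le(1-c_r)+\Phi(\mathbf Y)+\sum_{m\in A\setminus\{r\}}|c_m|X_m+|g_0(\mathbf X)|+|g_0(\mathbf Y)|.$$

The last three terms are independent of $X_r$ and have mean $O(\varepsilon)$. Moreover $R\varepsilon/\kappa=O(\lambda^{-1/4})$, and $v_r=(1-o(1))p_r$ on $A$. With $w_r=R\,P(X_r=1,U<B)$, equation (7) becomes

$$\kappa c_rp_r\le(1-c_r)w_r+R\,\mathsf E[\Phi(\mathbf Y)X_r1_{U<B}]+o(\kappa)p_r,\tag{10}$$

uniformly for $r\in A$. Take $r=1$ and drop the indicator:

$$\kappa\le(1+o(1))R\,\mathsf E\Phi(\mathbf Y)\le(1+o(1))RD\,\mathsf E\Phi(\mathbf X).\tag{11}$$

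For $t_i\in[0,1]$, Bonferroni's inequality applied to independent events of probabilities $t_i$ gives $(\sum t_i-1)_+\le\sum_{i<j}t_it_j$. Therefore $\mathsf E\Phi(\mathbf X)\le s^2/2=O(\kappa^{-2})$. Since $RD=O(K_1^3)$, equation (11) proves the first claim.

*Step 3: the constant.* Assume now that $\mu\to\infty$ and $\mu=o(\lambda^{2/3})$. Fix $\delta\in(0,1/2)$. Let $A_\delta=\{r\in A:c_r>\delta\}$ and $N=\sum_{r\in A_\delta}X_r$. By (9), $R\,\mathsf E(N-1)_+\le Rs^2/\delta^2=o(1)$. Consequently

$$R\,\mathsf E[N1_{U<B}\mid\mathbf Y,B]\le T+o(1).$$

Taking expectations shows that $\sum_{A_\delta}w_r\le1+o(1)$. It also follows that the middle terms on the right of (10), summed over $A_\delta$, are at most

$$\mathsf E[\Phi(\mathbf Y)(T+o(1))]=O(\lambda/\sqrt\mu)\,\mathsf E\Phi(\mathbf X)=O(\sqrt\mu/\lambda^{1/3})=o(1).$$

Thus there are numbers $o_r\ge0$ with $\sum o_r=o(1)$ such that

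$$\kappa p_r\le w_r\frac{1-c_r}{c_r}+o_r\qquad(r\in A_\delta).\tag{12}$$

We now estimate $\mathsf E\Phi(\mathbf X)$. By Bonferroni's inequality and (9), strings with at least three ones in $A$ contribute at most $s^2\sum_Ap_r=o(\kappa^{-2})$. Strings with exactly two ones in $A$, at $m$ and $r$, contribute at most $p_mp_r(c_m+c_r-1)_+$. Other strings contribute nothing.

If such a term is positive and $c_r\le\delta$, then $c_m>1-\delta$ and the term is at most $p_mp_r|c_r|$. By (12), these terms total at most $s(2\delta+o(1))/\kappa$. Applying (12) to the remaining terms gives

$$\kappa^2\,\mathsf E\Phi(\mathbf X)\le\frac12\sup_{0<c,c'\le1}\frac{(c+c'-1)_+(1-c)(1-c')}{cc'}+O(\delta)+o(1).$$

Put $t=(1-c)/c$, $t'=(1-c')/c'$, and $z=\sqrt{tt'}$. The quotient vanishes for $z\ge1$, and otherwise it equals

$$\frac{z^2(1-z^2)}{(1+t)(1+t')}\le\frac{z^2(1-z)}{1+z}\le\varphi^{-5}.$$

The last maximum is attained where $1-z^2=z$, that is, at $z=1/\varphi$. Letting $\delta\to0$ and using $RD\sim K_1^3/\sqrt{2\pi}$ in (11) completes the proof. ■

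## 6. Learning rates for which $\mathcal G$ is not invertible

We first describe the main construction informally. It has *slow* bits of total probability $m$, and much rarer *fast* bits. Individuals with one slow bit displace individuals with one fast bit from the selected set. These in turn displace individuals with two slow bits. The Jacobian then behaves like

$$\begin{pmatrix}1/m&-2b\\-1/m&b\end{pmatrix},\qquad b\approx RDm^2/2.$$

Its determinant is negative, and its negative eigenvalue is largest in size when $1/m$ and $b$ both have order $K_1$. The actual construction needs a hierarchy of fast bits, so that the selection threshold almost never falls beyond all the individuals that carry them.

**Theorem 4.** Let $\lambda\to\infty$, with $\mu$ fixed or $\mu\to\infty$. Let $K\to\infty$ satisfy $K\le K_1$ and $K=o(R)$. Then $\liminf\kappa_-/K>0$. If $\mu\to\infty$, then $\liminf\kappa_-/K\ge1/C_0$.

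*Proof.* Put $\Delta=K/R\to0$ and $L=\lceil\frac12\log_2(1/\Delta)\rceil$. Fix an integer $M\ge2$ and constants

$$0<\eta\le\tfrac14,\qquad\zeta>0,\qquad a>0,\qquad0<\chi<(1-1/M)a^2/2.$$

Implicit constants may depend on these parameters.

*Step 1: the function.* There are $M$ slow bits, and fast bits numbered $0,\dots,L$. The *single* of a bit is the string whose only 1 is at that bit. A *pair* is a string with exactly two ones, both slow. We define the joint law of $\mathbf X$ and the scaled score $RU$ by dividing $[0,R]$, from left to right, as follows.

1. The interval $[0,1-2\eta)$ belongs to the slow singles, which are equally likely at each score.
2. For $j=L,\dots,1$, an interval of length $\eta2^{-j}$, called *head* $j$, belongs to fast single $j$.
3. The interval from there to $1+\zeta$ is divided in two. The part $[1,1+\chi\Delta/\sqrt\mu)$ belongs to the pairs, which are equally likely at each score. The rest, called the *core*, belongs to fast single 0.
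4. For $j=1,\dots,L$, an interval of length 4, called *tail* $j$, belongs to fast single $j$.
5. The unused probability of every string is spread uniformly over $[t_1,R]$, where $t_1=1+\zeta+4L$.

Let $\ell_j$ be the length given to fast single $j$ in items 2–4. Then $\ell_0=\eta+\zeta+o(1)$, and $4\le\ell_j\le5$ for $j\ge1$. Set

$$p_r=\frac a{MK}\quad(r\text{ slow}),\qquad p_j=(1+K^{-1/2})\frac{\ell_j}R\quad(j\text{ fast}).$$

These probabilities sum to $O(1/K)$, so each single has enough probability to fill its intervals. The pairs need probability $\chi\Delta/(R\sqrt\mu)=\chi K/K_1^3\le\chi/K^2$, and they have $(1-o(1))(1-1/M)a^2/(2K^2)$. For large $\lambda$, the conditional laws of the score given $\mathbf X$ therefore define a randomized function.

*Step 2: the Jacobian.* Let $\|\mathbf c\|_\infty\le1$. Constants cancel in (1), so we may use $g(\mathbf x)=\sum_mc_mx_m$ and write

$$-(\mathbf J^{\mathsf T}\mathbf c)_r=\frac R{v_r}\mathsf E[(g(\mathbf Y)-g(\mathbf X))(X_r-p_r)1_{U<B}].$$

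Both $\mathsf E[|g(\mathbf X)|\mid U]$ and $\mathsf E[|g(\mathbf X)|\mid X_r=1]$ are at most 2. Three contributions are therefore negligible, uniformly in $r$ and $\mathbf c$.

- The term containing $-p_r$ is $O(1)$.
- In the remaining term, the event $T\ge t_1$ contributes $O(Re^{-2L})=o(K)$, by (5).
- The event that $RU$ lies in the interval of the pairs contributes $O(K\Delta)$ for slow $r$, and nothing for fast $r$.

Let $\Lambda_r$ be Lebesgue measure on the intervals of single $r$ in items 1–4, divided by $M$ if $r$ is slow. Given $\mathbf c$ and a number $z$, let $V=c_m$ if $\mathbf Y$ is single $m$, and $V=z$ if $\mathbf Y$ is a pair. Define a matrix $\mathbf Q$ and a vector $\mathbf b$ by

$$(\mathbf{Qc}+z\mathbf b)_r=\frac1{v_r}\int\mathsf E[(V-c_r)1_{t<T<t_1}]\,\Lambda_r(dt).\tag{13}$$

The off-diagonal entries of $\mathbf Q$ are nonnegative, $\mathbf b\ge\mathbf0$, and $\mathbf{Q1}+\mathbf b=\mathbf0$. Let $\mathbf e$ have entries $2/M$ at the slow bits and 0 elsewhere. The mean of $g$ over the pairs is $\mathbf e^{\mathsf T}\mathbf c$. We have therefore shown that

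$$-\mathbf J^{\mathsf T}=\mathbf Q+\mathbf{be}^{\mathsf T}+\mathbf Z,\qquad\|\mathbf Z\|_\infty=o(K),\tag{14}$$

where the matrix norm is the maximum absolute row sum.

*Step 3: a sufficient condition.* Suppose that, for fixed $x>0$ and $\gamma>1/2$, there is a vector $\mathbf c\ge\gamma\mathbf1$ with

$$\mathbf{Qc}+\mathbf b\ge\kappa_0\mathbf c,\qquad\kappa_0=xK.\tag{15}$$

We claim that (3) then holds for large $\lambda$. By its sign pattern and diagonal dominance, $\kappa_0\mathbf I-\mathbf Q$ has a positive determinant and a nonnegative inverse $\mathbf W$. Hence $\mathbf{Wb}\ge\mathbf c\ge\gamma\mathbf1$, and $\kappa_0\mathbf{W1}=\mathbf1-\mathbf{Wb}\le\frac12\mathbf1$.

For $0\le\kappa\le\kappa_0$, the series

$$(\kappa\mathbf I-\mathbf Q)^{-1}=\sum_{i\ge0}(\kappa_0-\kappa)^i\mathbf W^{i+1}$$

therefore converges. Its sum is entrywise at least $\mathbf W$ and has norm at most $1/\kappa_0$. By continuity, $\det(\kappa\mathbf I-\mathbf Q)>0$. The vector $(\kappa\mathbf I-\mathbf Q)^{-1}\mathbf b=\mathbf1-\kappa(\kappa\mathbf I-\mathbf Q)^{-1}\mathbf1$ has entries in $[\gamma,1]$.

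Replacing $\mathbf Q$ by $\mathbf Q+\mathbf Z$ keeps the determinant positive and changes this vector by $o(1)$, uniformly in $\kappa$. By (14),

$$\det(\kappa\mathbf I+\mathbf J)=\det(\kappa\mathbf I-\mathbf Q-\mathbf Z)\,\big(1-\mathbf e^{\mathsf T}(\kappa\mathbf I-\mathbf Q-\mathbf Z)^{-1}\mathbf b\big).$$

The last factor is at most $1-2\gamma+o(1)<0$, which proves the claim.

*Step 4: solving (15).* Fix $1/2<\gamma<\rho<1$ and $H>0$. Take $c_r=\gamma$ at the slow bits, $c_0=\rho$, and $c_j=\rho-H\Delta2^j$ at the fast bits $j\ge1$. Since $\Delta2^L\to0$, eventually all entries lie in $[\gamma,\rho]$. Put

$$P_0=P(T\in\text{core}),\qquad S=\sum_{j=1}^L2^jP(T\in\text{tail }j).$$

In (13) with $z=1$, the increment $V-c_r$ can be negative only if $r$ is fast and $T$ lies in a tail. In tail $j$ it is at least $-H\Delta2^j$. Among the positive increments we keep three kinds: from a slow single to the core, from the core to the pairs, and from head $j$ to the core. This gives, uniformly in $r$,

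$$\frac{(\mathbf{Qc}+\mathbf b)_r}K\ge-o(1)+\begin{cases}(1-2\eta)(\rho-\gamma)P_0/a,&r\text{ slow},\\[2pt]\dfrac\eta{\eta+\zeta}(1-\rho)\chi\xi-HS,&r\text{ fast},\ r=0,\\[6pt]H(\eta P_0/5-S),&r\text{ fast},\ r\ge1.\end{cases}\tag{16}$$

Suppose first that $\mu$ is fixed. Take $M=2$, $a=H=1$, $\eta=1/4$, $\chi=1/5$, $\gamma=3/5$, and $\rho=4/5$. For $\zeta\ge1$, equation (5) bounds $S$ by an absolute constant times $e^{-\zeta/2}$, while $\liminf P_0\ge\lim P(1<T<2)>0$. For a large fixed $\zeta$, all three expressions in (16) stay above a positive constant. Thus (15) holds for some $x>0$.

Now suppose $\mu\to\infty$. For any fixed parameters, Chebyshev's inequality gives $P_0\to1$. Together with (5) and dominated convergence, it also gives $S\to0$. Take $\rho=\varphi/2$, $a=C_0/\varphi$, and $\zeta=\eta^2$. Choose $\eta$ small, $M$ large, $\gamma$ close to $1/2$, and $\chi$ close to $a^2/2$. The limits of the first two expressions in (16), divided by $c_r$, can then be made arbitrarily close to

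$$\frac{2\rho-1}a=\frac1{C_0}\qquad\text{and}\qquad\frac{(1-\rho)a^2}{2\rho\sqrt{2\pi}}=\frac{C_0^2}{2\sqrt{2\pi}\,\varphi^5}=\frac1{C_0}.$$

A large $H$ makes the third limit exceed these. Hence (15) can be met for every $x<1/C_0$. ■

When selection is milder, a simpler construction is stronger.

**Theorem 5.** If $\lambda\to\infty$ and $k\to\infty$, then $\liminf\kappa_-/K_2\ge1/20$.

*Proof.* Here $R=\lambda^{o(1)}$. Take $n=\lfloor k/4\rfloor$ bits, and put $q=1/R\le1/2$, $a=q/2$, $p_r=a/n$, and $\omega=\lambda^{-1/4}$. Assign the scores $U\in[0,1]$ from left to right as follows.

1. First come the singles, equally likely at each score, with all their probability $s_1\in[3a/4,a]$.
2. The zero string follows, up to $q(1-\omega)$.
3. The all-ones string occupies the window $[q(1-\omega),q(1+\omega))$.
4. The unused probability of every string is spread uniformly over the rest.

This is possible because the zero string has probability at least $3/4$, and the all-ones string has probability $(2Rn)^{-n}\ge(R\ln\lambda)^{-k/4}=\omega\ge2q\omega$.

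By symmetry, $\mathbf J$ acts as a scalar on the vectors with sum zero. For these vectors $h\equiv0$ in (2), so the scalar is positive.

Let $z$ be the eigenvalue of $\mathbf1$. The variable $B$ misses the window with probability at most $1/(\mu\omega^2)=O(\omega)$. Applying (1) with $\mathbf c=\mathbf d=\mathbf1$ gives

$$\frac zR\sum_rv_r=s_1(1-n)(1-a)+\big(q(1-\omega)-s_1\big)na+O(n^2\omega)\le-\tfrac34a(n-1)+\tfrac12an+o(a).$$

Since $\sum_rv_r\le a$, eventually $z\le-Rn/5$. Thus (3) holds for every $\kappa_0<Rn/5$. ■

## 7. The critical learning rate

**Theorem 6.** There are absolute constants $c,C>0$ such that, for $1\le\mu\le\lambda/2$ and $K_*=\min(K_1,K_2)$, the following hold.

- If $\alpha<c/K_*$, then $\mathcal G$ is a homeomorphism for every $l$ and every injective $f$.
- If $C/K_*\le1$, there is an injective unimodal function for which $\mathcal G$ is noninjective at every $\alpha\in[C/K_*,1]$.

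In particular $\alpha^*\asymp1/K_*$. If $\mu\to\infty$ and $\mu=o(\lambda^{2/3})$, then

$$\alpha^*(\mu,\lambda)\sim\big(2\sqrt{2\pi}\,\varphi^5\big)^{1/3}\frac{\sqrt\mu}{\lambda^{2/3}}.$$

*Proof.* The first statement follows from Theorems 2 and 3 and Lemma 1(a).

For the second, by Lemma 3 it suffices to show that $\kappa_-/K_*$ is bounded away from zero for large $\lambda$. The finitely many remaining cases are absorbed in $C$. Suppose instead that $\kappa_-=o(K_*)$ along a sequence with $\lambda\to\infty$. By Theorem 5, $k$ is bounded along this sequence. Hence $m=\min(K_1,R)\to\infty$ and $\kappa_-=o(m)$.

Pass to a subsequence on which $\mu$ is fixed or tends to infinity, and put $K=\sqrt{m(1+\kappa_-)}$. Then $K\to\infty$, $K=o(m)$, and $\kappa_-=o(K)$. This contradicts Theorem 4.

Finally, if $\mu=o(\lambda^{2/3})$ then $K_1=o(R)$. The asymptotic formula follows from (4), Theorem 3, and Theorem 4 with $K=K_1$. ■

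To describe the basins we use a theorem of Brown [13]: a space that is the union of an increasing sequence of open subsets, each homeomorphic to $\mathbb R^l$, is itself homeomorphic to $\mathbb R^l$.

**Corollary 1.** Let $f$ be injective, and suppose that $\mathcal G$ is invertible, as it is when $\alpha<\alpha^*$ or $\mu=\lambda-1$. For every local optimum $\mathbf y$, the set

$$\{\mathbf p\in(0,1)^l:\ \mathcal G^t(\mathbf p)\to\mathbf y\}$$

is homeomorphic to $\mathbb R^l$.

*Proof.* Relabel the bit values so that $\mathbf y=\mathbf0$. With probability $1-O(\|\mathbf p\|_1^2)$, the sample consists of copies of $\mathbf0$ and at most one neighbor of $\mathbf0$. That neighbor is not selected, since $\mu<\lambda$. Thus $\|\overline{\mathcal G}(\mathbf p)\|_1=O(\|\mathbf p\|_1^2)$, which for $\mu=1$ is the vanishing of the Jacobian proved in [2].

For small $\eta$ we therefore have $\|\mathcal G(\mathbf p)\|_1\le(1-\alpha/2)\|\mathbf p\|_1$ on the open simplex $\Sigma=\{\mathbf p\in(0,1)^l:\|\mathbf p\|_1<\eta\}$. The set in question is the increasing union of the open cells $\mathcal G^{-t}(\Sigma)$, and Brown's theorem applies. ■

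## 8. Conclusions and future work

The learning rate does not affect which vertices are stable for $\mathcal G$, but it determines whether $\mathcal G$ can fold the cube. For $\mu\le\lambda/2$ we have found the order of the rate at which folds first become possible, uniformly over functions and dimensions. We have also found its leading constant when $\mu\to\infty$ and $\mu=o(\lambda^{2/3})$. These are worst-case results about the deterministic system, and a particular function may give an invertible map at larger rates.

Three questions remain open here. We have not determined the leading constant for fixed $\mu$, or the threshold for $\lambda/2<\mu<\lambda-1$. We also do not know whether the basin of a local optimum can become disconnected above the critical rate.
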